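# Semantic Width of Conjunctive Queries with Two Negated Atoms Has No Computable Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic width of a query is the least width of an equivalent query. Gottlob, Lanzinger and Pichler showed that, for conjunctive queries (CQs), the core attains the semantic versions of generalized hypertree width, fractional hypertree width, adaptive width and submodular width. We show that two safely negated atoms rule out any computable substitute for the core, even an approximate one.

Consider Boolean CQs with two negated atoms over a fixed schema of maximum arity 14. However large the constant $k$ is, no algorithm separates those that are equivalent to an acyclic query from those for which every equivalent CQ with negation has treewidth above $k$. Hence none of the four semantic widths can be approximated within any function of the optimum, or within a factor $|q|^\varepsilon$ for some fixed $\varepsilon>0$. The size of a reformulation of small width has no computable bound. All this holds although equivalence of these queries is decidable. If every negated atom is guarded, semantic generalized and fractional hypertree width are computable again.

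## 1 Introduction

Evaluating a conjunctive query (CQ) is NP-complete, and a standard way to obtain efficient algorithms is to bound a width of the query's hypergraph. The main measures are generalized hypertree width ($ghw$), fractional hypertree width ($fhw$), adaptive width ($adw$) and submodular width ($subw$); see [17].

A width depends on how the query is written. Chandra and Merlin [8] showed that every CQ has a smallest equivalent formulation, its core, which is obtained by deleting atoms. The core also minimizes treewidth [10] and $ghw$ [4]. Gottlob, Lanzinger and Pichler [13] built a common framework for such results on the following notion.

**Definition 1.** For a measure $w$, the *semantic width* $\mathtt{sem}\text{-}w(q)$ is the infimum of $w(q')$ over all queries $q'$ equivalent to $q$.

They remark that this infimum looks undecidable. They then prove that it equals $w(\mathit{Core}(q))$ for all four widths above and for the fractional cover number $\rho^*$. The approach was later extended to unions of CQs [9].

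We ask how much further it can go. A natural next class is that of CQs with safe negation. They have width-based evaluation algorithms [7, 12, 19], and their equivalence is still decidable [16]. One could therefore hope to compute a reformulation whose width is at least approximately optimal.

Our main result, Theorem 8, shows that this is impossible. From a tile set and a number $k$, we construct a Boolean query with two negated atoms over a fixed schema. If the tiles do not tile the plane, the query is equivalent to an acyclic one. If they do, every equivalent query has treewidth above $k$, even if we admit unions and inequalities and measure only the positive atoms. The negated atoms must be unguarded for such a gap to exist (Theorem 11).

The closest earlier lower bounds concern CQs under constraints. Semantic acyclicity is undecidable under full tuple-generating dependencies [3] and under equality-generating dependencies [2]. Bova and Chen [6] showed that minimizing the number of variables is decidable for existential positive queries, and undecidable once universal quantifiers are added. Our lower bound uses neither constraints nor universal quantifiers, and its gap is unbounded.

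The proof borrows three ideas. Breadth-first layerings of chordal graphs were used by Kündgen and Pelsmajer [15] for nonrepetitive colourings. Making all facts true once a guess has failed is the saturation technique of Eiter and Gottlob [11]. Reading a query with negation as a rule, and merging several rules into one query, is familiar from ontology-based query answering [14].

Section 2 fixes notation. Section 3 shows how to tile along any graph of small treewidth, and Section 4 turns this into a query. Section 5 derives the lower bounds. Section 6 treats the cases that remain computable.

## 2 Preliminaries

Databases are finite. A *query* is a Boolean CQ with safe negation. That is, it is a finite set of atoms and negated atoms, without constants, in which every variable occurs in a positive atom. A *match* of $q$ in a database $D$ maps the variables so that positive atoms become facts of $D$ and negated atoms become non-facts. We write $D\models q$ if a match exists.

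Implication and equivalence refer to all databases over the given schema. If $D\models q$ and $D\not\models q'$, the same holds for the restriction of $D$ to the image of a match of $q$. Thus it suffices to test databases with at most $|var(q)|$ elements, and implication is decidable.

The hypergraph $H(q)$ has the variable sets of the positive atoms as its edges. We write $tw(q)$ for the treewidth of its primal graph. For a function $b$ on sets of vertices, the *$b$-width* is the minimum, over all tree decompositions, of the largest value of $b$ on a bag.

- For $ghw$ and $fhw$, the function $b$ is the integral and the fractional edge cover number, respectively.
- For $subw$ and $adw$, we take the supremum of the $b$-width over all monotone submodular, respectively modular, functions with $b(\emptyset)=0$ and $b(e)\le1$ on every edge $e$.

If all edges have size at most $d$, then

$$\frac{tw+1}{d}\le adw\le subw\le fhw\le ghw\le tw+1. \tag{1}$$

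The first inequality follows by taking $b(X)=|X|/d$. The others are standard [17].

A hypergraph is *acyclic* if it can be erased by repeatedly deleting a vertex that lies in only one edge, or an edge that is empty or contained in another edge. Acyclic hypergraphs have $ghw\le1$. A query is *signed-acyclic* [7] if its positive atoms, together with any subset of its negated atoms, form an acyclic hypergraph.

A *tile set* is a finite set $\Theta$ with two relations that say which tiles fit to the right of, and above, which others. It is undecidable whether $\Theta$ tiles the plane [5]. By König's lemma, if it does not, then it fails to tile some $n\times n$ square.

## 3 Labellings of Graphs of Small Treewidth

Fix $k\ge1$ and let $K=k+2$. A *coloured graph* is a finite simple graph $G$ with a proper colouring $\chi\colon V(G)\to[K]$. We design local rules that every coloured graph of treewidth at most $k$ can obey if $\Theta$ tiles the plane, and that some tree cannot obey otherwise.

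**Definition 2.** Let $\Lambda$ be a finite set of labels. A *labelling* of $G$ assigns a set $\lambda(a,a')\subseteq\Lambda$ to every ordered pair of vertices. A *test* is a propositional variable $col_g(z)$ or $l(z,z')$, where $g\in[K]$, $l\in\Lambda$ and $z,z'\in\{u,u',v\}$. Once vertices are substituted for $u,u',v$, these tests mean $\chi(z)=g$ and $l\in\lambda(z,z')$.

Given a set $\Phi$ of clauses over tests, $\lambda$ is *valid* if all clauses hold whenever $u,u'$ are adjacent and $v$ is any vertex.

A tiling needs coordinates that advance by exactly one. A graph may have paths of different lengths between two vertices, so a single coordinate is not enough. Small treewidth provides $k$ coordinates, which advance lexicographically.

**Lemma 3.** *Consider a finite acyclic digraph in which the in-neighbours of every vertex are pairwise adjacent and number at most $k$. There are maps $\eta_1,\dots,\eta_k$ from its vertices to $\mathbb N$ such that every arc $u\to u'$ has a level $i\in[k]$ with*

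$$\eta_j(u')=\eta_j(u)\ \text{ for } j<i,\qquad \eta_i(u')=\eta_i(u)+1 .$$

*Proof.* We use induction on $k$. For $k=0$ there are no arcs. Otherwise let $\eta_1$ be $0$ on sources. On every other vertex, let it be one more than its minimum over the in-neighbours.

We claim that $\eta_1(u')-\eta_1(u)\in\{0,1\}$ for every arc $u\to u'$, and argue along a topological order of the heads. Let $x$ be an in-neighbour of $u'$ that minimizes $\eta_1$. Then $\eta_1(u')=\eta_1(x)+1\le\eta_1(u)+1$. Moreover, either $u=x$, or $u$ and $x$ are joined by an arc whose head precedes $u'$. Hence $\eta_1(u)\le\eta_1(x)+1=\eta_1(u')$.

Give level $1$ to the arcs along which $\eta_1$ increases, and delete them. Every vertex other than a source loses an in-neighbour. Its remaining in-neighbours all have the same value of $\eta_1$, so they are still pairwise adjacent. The induction hypothesis supplies $\eta_2,\dots,\eta_k$. ∎

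**Lemma 4.** *From $\Theta$ and $k$ in unary, one can compute in polynomial time $\Lambda$ and $\Phi$ with the following properties.*

1. *If $\Theta$ tiles the plane, every coloured graph of treewidth at most $k$ has a valid labelling.*
2. *Otherwise, some coloured tree that uses all $K$ colours has no valid labelling.*

*Proof.* The labels are $dir_g$ for $g\in[K]$, $lev_i$ for $i\in[k]$, and the pairs $(j,\theta)\in[k]\times\Theta$. The clauses express four conditions.

- **(R1)** $\lambda(u,u)$ contains $dir_g$ for some $g\ne\chi(u)$.
- **(R2)** For each $j$, the set $\lambda(u,v)$ contains exactly one label $(j,\theta)$. We call this tile $\theta_j(u,v)$.
- **(R3)** If $dir_{\chi(u')}\in\lambda(u,u)$, then $lev_i\in\lambda(u,u')$ for some $i$.
- **(R4)** If $lev_i\in\lambda(u,u')$, then $\theta_j(u',v)=\theta_j(u,v)$ and $\theta_j(v,u')=\theta_j(v,u)$ for all $j<i$. Moreover, $\theta_i(u',v)$ fits to the right of $\theta_i(u,v)$, and $\theta_i(v,u')$ fits above $\theta_i(v,u)$.

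We write (R4) with one three-literal clause for each level and each offending pair of labels. In total there are polynomially many clauses.

*Part 1.* Let $\tau\colon\mathbb N^2\to\Theta$ be a tiling and let $G$ have treewidth at most $k$. Then $G$ is a spanning subgraph of a chordal graph whose vertices can be ordered so that the earlier neighbours of each vertex form a clique of size at most $k$. Orient the edges of this chordal graph forwards and apply Lemma 3.

Set $\theta_j(u,v)=\tau(\eta_j(u),\eta_j(v))$. Put $lev_i$ into $\lambda(u,u')$ exactly when $u\to u'$ is an arc of level $i$. This gives (R2) and (R4).

For each $u$, choose a colour $g$ that differs from $\chi(u)$ and from the colours of all in-neighbours of $u$. This is possible because $K=k+2$. Let $dir_g$ be the only direction in $\lambda(u,u)$. Every neighbour of $u$ with colour $g$ is an out-neighbour, so (R1) and (R3) hold.

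*Part 2.* Suppose that $\Theta$ does not tile the $n\times n$ square. Let $T$ be a rooted coloured tree with all leaves at depth $N=n^k$, in which every inner vertex has one child of each colour other than its own. Suppose that $T$ has a valid labelling. By (R1) and (R3), there are a path $u_0,\dots,u_N$ from the root and a word $i_1\cdots i_N$ over $[k]$ with $lev_{i_m}\in\lambda(u_{m-1},u_m)$ for all $m$.

We claim that, for some $i$, a contiguous subword has no letter below $i$ and contains $i$ at least $n$ times. Consider a contiguous subword of length at least $n^{k-i+1}$ with no letter below $i$. For $i=1$ the whole word qualifies. If $i$ occurs in it fewer than $n$ times, its occurrences cut the subword into at most $n$ pieces. One piece then has length at least $n^{k-i}$ and no letter below $i+1$, and we continue with that piece. This cannot happen for $i=k$, which proves the claim.

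Cut the corresponding subpath at the edges with letter $i$. We obtain at least $n+1$ consecutive blocks of vertices. Edges inside a block have letters above $i$. So by (R4), $\theta_i(x,y)$ depends only on the blocks that contain $x$ and $y$. Again by (R4), moving $x$ to the next block gives a tile that fits to the right, and moving $y$ to the next block gives one that fits above. This tiles an $n\times n$ square, a contradiction. ∎

## 4 From Labellings to Queries

Fix $k$, $\Lambda$ and $\Phi$. We may assume that no clause contains complementary literals.

We build a query that can be matched in three ways. If most variables are sent to a sink element, it detects a tuple that has not been given a truth value. A database that falsifies the query must therefore store labellings, one for each pair $(a,a')$ of vertices. In the second way, the query detects a pair whose labelling is invalid but which is not an edge. In the third way, it detects a $K$-clique.

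If a tree has no valid labelling, all edges between different colours are forced, and the tree can replace the clique. Having one labelling per pair matters for the converse. A competing query can interfere with the labelling of $(a,a')$ only by placing $a$ and $a'$ in a common atom, and then it pays for that edge in its treewidth.

### The construction

A *probe* is a test, or one of the new propositional variables $col_g(y)$, $col_g(y')$ and $edge$. For each clause $C\in\Phi$ and all colours $g\ne g'$ there is a *row* $(C,g,g')$. It is the partial assignment to the probes that falsifies every literal of $C$ and makes $col_g(y)$, $col_{g'}(y')$ and $edge$ true.

For now, the schema has unary symbols $U,S,A$, a symbol $R$ of arity 14, and ternary symbols $Col_g$, $Lab_l$ and $Row_p$ for all colours $g$, labels $l$ and probes $p$. Section 5 replaces it by a fixed schema.

There are three special variables $\mathsf s,\mathsf t,\mathsf f$. The pair $(\mathsf t,\mathsf f)$ represents *true*, and $(\mathsf f,\mathsf t)$ represents *false*. For $m\le11$ we abbreviate

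$$[z_1,\dots,z_m\mid a,a']\ :=\ R(z_1,\dots,z_m,\underbrace{\mathsf s,\dots,\mathsf s}_{11-m},a,a',\mathsf s),\qquad [\bar z]:=[\bar z\mid\mathsf s,\mathsf s].$$

We use three kinds of $R$-atoms:

- *edge atoms* $E(b,b',a,a'):=[\mathsf s,\mathsf s,b,b'\mid a,a']$;
- *label atoms* $L(b,b',l,a,a',z,z'):=[b,b',l,a,a',z,z']$;
- *guards* $[\mathsf s,\mathsf s,\bar z]$, where $\bar z$ has at most nine entries.

For a coloured graph $G$, the query $q_G$ contains $U(z)$ for each of its variables $z$, together with the following four parts.

**Sink.** For every relation symbol, the atom with $\mathsf s$ in all positions.

**Data.** The variables are $\mathsf t$, $\mathsf f$, the vertices of $G$, the labels and the rows. The atoms are:

- $A(\mathsf t)$;
- for each vertex $a$ and colour $g$, the atom $Col_g(\mathsf t,\mathsf f,a)$ if $\chi(a)=g$, and $Col_g(\mathsf f,\mathsf t,a)$ otherwise;
- $E(\mathsf t,\mathsf f,a,a')$ for each ordered pair of adjacent vertices;
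- $Lab_l(\mathsf t,\mathsf f,l)$ and $Lab_l(\mathsf f,\mathsf t,l)$ for each label $l$;
- for each row $\alpha$ and probe $p$, the atom $Row_p(\mathsf t,\mathsf f,\alpha)$ unless $\alpha$ makes $p$ false, and the atom $Row_p(\mathsf f,\mathsf t,\alpha)$ unless $\alpha$ makes $p$ true.

**Checker.** The variables are $r,y,y',u,u',v$, and $b_p,b'_p,e_p$ for each probe $p$. For each $p$ we include $Row_p(b_p,b'_p,r)$, the guard $[\mathsf s,\mathsf s,r,y,y',u,u',v,b_p,b'_p,e_p]$, and

- $Col_g(b_p,b'_p,z)$ if $p$ is $col_g(z)$;
- $Lab_l(b_p,b'_p,e_p)$ and $L(b_p,b'_p,e_p,y,y',z,z')$ if $p$ is $l(z,z')$;
- $E(b_p,b'_p,u,u')$ if $p$ is $edge$.

**Negation.** With new variables $x_1,\dots,x_{11}$, we include the guard $[\mathsf s,\mathsf s,\mathsf t,y,y']$ and

$$\neg R(x_1,x_2,x_3,\dots,x_{11},y,y',\mathsf t),\qquad \neg R(x_2,x_1,x_3,\dots,x_{11},y,y',\mathsf t).$$

Finally, let $q$ be $q_G$ for the complete graph on $[K]$, in which vertex $g$ has colour $g$.

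### When a tree suffices

**Lemma 5.** *If $T$ is a coloured tree with at least one edge, then $q_T$ is signed-acyclic.*

*Proof.* Let $B=\{\mathsf s,\mathsf t,y,y'\}$ be the hyperedge of the guard in the negation part. All singleton hyperedges can be deleted first. The two negated atoms have the same variable set. If this hyperedge is present, deleting the $x_i$ leaves a subset of $B$.

Every checker atom is contained in the guard of its probe. After deleting the contained atoms, we can delete all $b_p,b'_p,e_p$, and these guards coincide. Deleting $r,u,u',v$ then leaves a subset of $B$.

Each label or row lies in a single hyperedge, together with $\mathsf t$ and $\mathsf f$. Once it is deleted, that hyperedge is contained in an edge atom of the data part. The remaining colour atoms are also contained in edge atoms. Removing the leaves of $T$ one by one leaves $\{\mathsf s,\mathsf t,\mathsf f\}$, and deleting $\mathsf f$ leaves a subset of $B$. Finally $B$ itself is erased. ∎

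**Lemma 6.** *If $T$ uses all $K$ colours and has no valid labelling, then $q_T$ is equivalent to $q$.*

*Proof.* Map each vertex of $T$ to its colour and fix all other variables. This sends the positive atoms of $q_T$ to positive atoms of $q$ and fixes the negated atoms. Hence $q$ implies $q_T$.

Conversely, let $h$ be a match of $q_T$ in $D$, and suppose that $D\not\models q$. Inside facts, and as the target of a map, a variable of $q_T$ stands for its image under $h$.

*Step 1: all tuples have truth values.* Let $z_1,\dots,z_{11}$ be elements that satisfy $U$. Map $x_i$ to $z_i$ and all other variables of $q$ to $\mathsf s$. The $x_i$ occur positively only in the atoms $U(x_i)$, so the sink makes all positive atoms true. As this map is not a match, $D$ contains

$$[z_1,z_2,z_3,\dots,z_{11}]\quad\text{or}\quad[z_2,z_1,z_3,\dots,z_{11}].$$

In particular, $D$ contains every guard whose entries satisfy $U$.

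*Step 2: all edges are forced.* Let $a,a'$ be vertices of $T$ with different colours. Define a labelling of $T$ by

$$\lambda(z,z')=\{\,l : L(\mathsf t,\mathsf f,l,a,a',z,z')\in D\,\}.$$

If $l\notin\lambda(z,z')$, then $L(\mathsf f,\mathsf t,l,a,a',z,z')\in D$ by Step 1.

The labelling is not valid. So some clause $C$ fails at vertices $u_0,u_0',v_0$, where $u_0$ and $u_0'$ are adjacent. Evaluate all probes with $(y,y',u,u',v)=(a,a',u_0,u'_0,v_0)$, and make $edge$ true. The resulting assignment extends the row $\alpha=(C,\chi(a),\chi(a'))$. Now map the variables of $q$ as follows.

- Send $(r,y,y',u,u',v)$ to $(\alpha,a,a',u_0,u'_0,v_0)$.
- Send $(b_p,b'_p)$ to the pair that represents the value of $p$.
- Send $e_p$ to $l$ if $p$ has the form $l(z,z')$, and to $\mathsf s$ otherwise.
- Send $(x_1,\dots,x_{11})$ to $(\mathsf s,\mathsf s,\mathsf t,\mathsf f,\mathsf s,\dots,\mathsf s)$.
- Send $\mathsf s$ and all data variables to $\mathsf s$.

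The data atoms become sink atoms. The guards hold by Step 1, and the label atoms hold by the definition of $\lambda$. Every other positive atom becomes an atom of $q_T$. Both negated atoms become $\neg E(\mathsf t,\mathsf f,a,a')$. As this map is not a match, $E(\mathsf t,\mathsf f,a,a')\in D$.

*Step 3: the clique appears.* Choose a vertex $a_g$ of $T$ for each colour $g$. Map the vertex $g$ of $q$ to $a_g$, and map all other variables as $h$ does. The edge atoms of the data part hold by Step 2. All other literals become literals of $q_T$. This is a match of $q$, a contradiction. ∎

### When no query of small treewidth suffices

In the next lemma, $q'$ may also contain inequalities. Neither these nor the negated atoms count towards $tw(q')$.

**Lemma 7.** *Suppose that every coloured graph of treewidth at most $k$ has a valid labelling. There is a database $D_0\models q$ such that no query $q'$ with $D_0\models q'$ and $tw(q')\le k$ implies $q$.*

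*Proof.* The elements of $D_0$ are the variables of $q$. Its unary and ternary facts are the corresponding atoms of $q$. Its $R$-facts are all those with last entry $\mathsf s$, except $E(\mathsf t,\mathsf f,g,g)$ for $g\in[K]$. They include the positive $R$-atoms of $q$. The negated atoms end in $\mathsf t$, so the identity is a match of $q$.

Let $\mu$ be a match of $q'$ in $D_0$, where $tw(q')\le k$. We construct a database $D$ that satisfies $q'$ but not $q$.

*The database.* Let $V$ be the set of variables of $q'$ that $\mu$ sends into $[K]$, coloured by $\mu$. Let $G$ be the graph on $V$ that joins two variables if they have different colours and occur together in a positive atom of $q'$. It has treewidth at most $k$, so it has a valid labelling $\lambda$. Call $(a,a')\in V^2$ a *free pair* if $a$ and $a'$ have different colours and are not adjacent in $G$.

The elements of $D$ are those of $D_0$, with $[K]$ replaced by $V$. Let $\pi$ send each element of $V$ to its colour and fix the other elements. Start with all facts whose image under $\pi$ is in $D_0$. Then, for every free pair $(a,a')$, delete

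- the fact $E(\mathsf t,\mathsf f,a,a')$;
- for all $l\in\Lambda$ and $z,z'\in V$, the fact $L(\mathsf f,\mathsf t,l,a,a',z,z')$ if $l\in\lambda(z,z')$, and the fact $L(\mathsf t,\mathsf f,l,a,a',z,z')$ otherwise.

*The database satisfies $q'$.* Let $\mu'$ be the identity on $V$ and agree with $\mu$ elsewhere, so that $\pi\mu'=\mu$. Every deleted fact contains a free pair, and no positive atom of $q'$ does. Hence $\mu'$ satisfies the positive atoms. Since $\pi$ is a homomorphism to $D_0$ and $\mu$ is a match, $\mu'$ also satisfies the negated atoms and the inequalities.

*The database does not satisfy $q$.* We record two properties of $D$.

- **(P1)** If a ternary fact contains $\mathsf t$, $\mathsf f$, a label, a row or an element of $V$, then $\pi$ maps it to a data atom of $q$.
- **(P2)** The $R$-tuples that end in $\mathsf s$ and are missing from $D$ are exactly the deleted label facts and the tuples $E(\mathsf t,\mathsf f,a,a')$ with $a,a'\in V$ not adjacent in $G$. The latter include the case $a=a'$.

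Suppose that $h$ is a match of $q$ in $D$. The atoms $S(\mathsf s)$ and $A(\mathsf t)$ force $h(\mathsf s)=\mathsf s$ and $h(\mathsf t)\in\{\mathsf t,\mathsf s\}$.

*Case 1: $h(\mathsf t)=\mathsf t$.* By (P1), the atom $Col_g(\mathsf t,\mathsf f,g)$ forces $h(\mathsf f)=\mathsf f$ and makes $h(g)$ a vertex of $G$ with colour $g$. By (P2), the edge atoms make $h(1),\dots,h(K)$ pairwise adjacent. So $G$ contains a clique of size $k+2$, which contradicts its treewidth.

*Case 2: $h(\mathsf t)=\mathsf s$.* The two negated atoms are mapped to missing tuples that end in $\mathsf s$ and differ by a swap of their first two entries. Swapping the first two entries of a deleted label fact gives a fact of $D$. So by (P2), the negated atoms are mapped to $E(\mathsf t,\mathsf f,a,a')$, where $a=h(y)$ and $a'=h(y')$ are non-adjacent elements of $V$.

We now apply (P1) repeatedly. For the probe $p=col_1(y)$, the atom $Col_1(b_p,b'_p,y)$ gives $h(b_p)\in\{\mathsf t,\mathsf f\}$. The atom $Row_p(b_p,b'_p,r)$ then shows that $h(r)$ is a row, say $(C,g,g')$. Consequently, for every probe $p$, the pair $(h(b_p),h(b'_p))$ represents a truth value, and these values extend that row.

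The colour atoms now show that $h(u),h(u'),h(v)\in V$ and that every colour probe has its correct value. In particular, $a$ and $a'$ have the colours $g\ne g'$, so $(a,a')$ is a free pair.

For a probe $p=l(z,z')$, the atom $Lab_l(b_p,b'_p,e_p)$ gives $h(e_p)=l$. The label atom of $p$ is mapped to a fact that was not deleted. Hence $p$ is true exactly if $l\in\lambda(h(z),h(z'))$.

Finally, $edge$ is true, so $h(u)$ and $h(u')$ are adjacent by (P2). Thus $C$ fails at $h(u),h(u'),h(v)$, which contradicts the validity of $\lambda$. ∎

## 5 Inapproximable Notions of Width

**Theorem 8.** *There are a fixed schema of maximum arity 14 and a polynomial-time algorithm with the following property. Given a tile set $\Theta$ and $k\ge1$ in unary, the algorithm outputs a Boolean query $q$ with two negated atoms such that:*

1. *If $\Theta$ does not tile the plane, then $q$ is equivalent to a signed-acyclic query.*
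2. *If $\Theta$ tiles the plane, then every query equivalent to $q$ has treewidth above $k$. More generally, every equivalent union of CQs with negation and inequalities has a disjunct whose positive atoms have treewidth above $k$.*

*Proof.* Apply the construction of Section 4 to the clauses of Lemma 4. The query $q$ can be written down in polynomial time. Part 1 follows from Lemmas 5 and 6. For part 2, some disjunct of an equivalent union holds in $D_0$, and every disjunct implies $q$. So Lemma 7 applies.

It remains to fix the schema. Number the ternary symbols $P_1,\dots,P_m$. In $q$ and $q_T$, replace every atom $P_n(\bar z)$ by

$$P(\bar z,c_n),\ N(c_n,c_{n-1}),\ \dots,\ N(c_1,c_0),\ Z(c_0),$$

with fresh variables $c_i$ for each atom. Only the seven symbols $U,S,A,R,P,N,Z$ remain.

The new paths can be erased first, so Lemma 5 still holds. Lemma 6 holds for every interpretation of the $P_n$, and these symbols occur only positively. It therefore holds when they are interpreted by the displayed formulas.

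For Lemma 7, add new elements $0,\dots,m$ to $D_0$, with the facts $Z(0)$ and $N(i,i-1)$ for $1\le i\le m$. Replace each fact $P_n(\bar z)$ by $P(\bar z,n)$. Construct $D$ as before, with $\pi$ fixing the new elements. The proof that $D\models q'$ is unchanged. In both databases the displayed formula defines exactly the old relation $P_n$, and the atoms $U(z)$ keep the old variables on old elements. Hence $D_0\models q$ and $D\not\models q$, as before. ∎

**Corollary 9.** *Let $w$ be one of $ghw$, $fhw$, $adw$ and $subw$, and fix $c\ge1$. The following hold for Boolean queries with two negated atoms over the schema of Theorem 8.*

1. *It is undecidable whether $q$ is equivalent to an acyclic query, and whether $\mathtt{sem}\text{-}w(q)\le c$.*
2. *There is an $\varepsilon>0$ such that, for every non-decreasing function $f$, no algorithm computes a rational number $a(q)$ with*
$$\mathtt{sem}\text{-}w(q)\le a(q)\le |q|^\varepsilon\cdot f(\mathtt{sem}\text{-}w(q)).$$
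3. *No computable function of $|q|$ bounds the size of a smallest equivalent query of $w$-width at most $c$, even if $q$ is promised to be equivalent to a signed-acyclic query.*

*Proof.* By (1), the two cases of Theorem 8 give $\mathtt{sem}\text{-}w(q)\le1$ and $\mathtt{sem}\text{-}w(q)\ge(k+2)/14$. Taking $k=\lceil14c\rceil$ proves item 1.

For item 2, there is a constant $m$ such that $|q|\le k^m$ whenever $k\ge2$ and $k$ is at least the size of $\Theta$. Let $\varepsilon=1/(2m)$. Choose such a $k$ that also satisfies $\sqrt k\,f(1)<(k+2)/14$. Then $a(q)<(k+2)/14$ holds exactly if $\Theta$ does not tile the plane.

For item 3, take $k=\lceil14c\rceil$ again. By (1), queries of $w$-width at most $c$ have treewidth at most $k$. Given a computable size bound, we could test all queries of treewidth at most $k$ within that bound for equivalence to $q$. One of them is equivalent exactly if $\Theta$ does not tile the plane. ∎

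The corollary also holds if negated atoms count as hyperedges. The query in the first case is signed-acyclic, and adding hyperedges of size at most 14 preserves the lower bound from (1) in the second case.

## 6 Computable Cases

A query is *guarded* if the variables of each negated atom occur together in one of its positive atoms [1]. The query of Theorem 8 is not guarded. We show by a standard tree-automata argument that this is unavoidable.

Call a tuple or set of variables of $q'$ *covered* if its members occur together in a positive atom of $q'$. A *local completion* of $q'$ is a database on $var(q')$ that contains the positive atoms of $q'$, contains none of its negated atoms, and has facts only on covered tuples.

**Lemma 10.** *If $q$ is guarded, then a query $q'$ implies $q$ if and only if every local completion of $q'$ satisfies $q$.*

*Proof.* Local completions satisfy $q'$, which gives one direction.

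For the other, let $h$ be a match of $q'$ in $D$. Let $D'$ consist of all facts on covered tuples whose image under $h$ lies in $D$. This is a local completion, so $q$ has a match $h'$ in $D'$. The map $hh'$ satisfies the positive atoms of $q$ in $D$. Since $q$ is guarded, $h'$ sends each negated atom to a covered tuple. On such tuples, a non-fact of $D'$ is sent by $h$ to a non-fact of $D$. Hence $hh'$ is a match. ∎

**Theorem 11.** *Let $q$ be a query over a schema of maximum arity $d$.*

1. *If $q$ is guarded, then $\mathtt{sem}\text{-}ghw(q)$ and $\mathtt{sem}\text{-}fhw(q)$ are computable, and $\mathtt{sem}\text{-}adw(q)$ and $\mathtt{sem}\text{-}subw(q)$ can be approximated within a factor $d$.*
2. *Whether or not $q$ is guarded, $\mathtt{sem}\text{-}\rho^*(q)$ is computable.*

*Proof.* For item 1, let $w$ be $ghw$ or $fhw$, and let $q'$ be equivalent to $q$. Deleting the negated atoms of $q'$ on uncovered tuples changes neither its width nor its local completions. By Lemma 10 the result still implies $q$, and it is clearly implied by $q$. So we need to consider only guarded $q'$.

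Fix a rational $c\ge1$. A bag with a cover of weight at most $c$ has at most $b=\lfloor dc\rfloor$ variables. Encode a guarded query, together with a decomposition into bags of size at most $b$, as a binary tree over a finite alphabet. Each node lists at most $b$ out of $2b$ names, and the literals on these names. A variable is a maximal connected set of nodes that list the same name.

Every covered tuple lies in a bag. So monadic second-order logic (MSO) over the tree can quantify over variables, sets of variables and sets of covered tuples. The following conditions are therefore effectively MSO-definable.

- The tree encodes a safe, guarded query $q'$.
- Every bag has a cover of weight at most $c$. This depends only on which subsets of the bag are covered, and there are finitely many possibilities.
- The query $q$ implies $q'$. This says that $q'$ has a match in each of the finitely many models of $q$ with at most $|var(q)|$ elements.
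- The query $q'$ implies $q$. This is the condition of Lemma 10.

Satisfiability of MSO over finite trees is decidable [18]. Hence we can decide whether some equivalent query has $w$-width at most $c$. Every possible width up to $w(q)$ is the cover number of a hypergraph with at most $d\cdot w(q)$ vertices. We test these finitely many values. Finally, (1) gives $adw\le subw\le fhw\le d\cdot adw$, so $\mathtt{sem}\text{-}fhw(q)$ provides both approximations.

For item 2, a query $q'$ with $\rho^*(q')\le\rho^*(q)$ has at most $d\cdot\rho^*(q)$ variables. There are finitely many such queries up to renaming, and equivalence is decidable. ∎

## 7 Conclusion & Future Work

For CQs, the infinite search in the definition of semantic width can be replaced by computing the core [13]. With two unguarded negated atoms, no computable procedure replaces that search for $ghw$, $fhw$, $adw$ or $subw$, even approximately and over a fixed schema. The semantic fractional cover number remains computable, because a bound on $\rho^*$ limits the number of variables.

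Our proof uses the second negated atom to force a choice between two truth values. It does not settle the case of a single unguarded negated atom, whose countermodels obey a Horn rule. It also leaves open the case of input queries with inequalities but no negated atoms. For guarded queries, it remains to determine whether semantic adaptive and submodular width can be computed exactly.
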